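# A Square-Root Law for Lazy Fully Probabilistic Design with a Dominating Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully probabilistic design (FPD) states the aim of decision making by an ideal probability density. Its lazy version replaces the environment model and dynamic programming by a weighting of past data. This paper determines how many data such a design needs when long-run performance matters. The environment is an unknown controlled Markov chain with $n$ states, and a finite class $\boldsymbol\theta$ of decision rules is given. The transitions and the rules are assumed to exceed known ideal densities by a factor of at most $K$. Weights computed from coincidences among stored states bring the average of a known bounded loss within $\varepsilon$ of that of the best rule with ergodicity time at most $\tau$. A single trajectory of length
$$\mathrm{poly}(K,\tau,1/\varepsilon,\ln n)\,\big(\sqrt{n\ln|\boldsymbol\theta|}+\ln|\boldsymbol\theta|\big)$$
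suffices. No resets, simulator, environment models or value functions are used. Conversely, there are tasks with $K,\tau=O(\ln n)$ in which every strategy needs order $\sqrt{n\ln|\boldsymbol\theta|}$ steps. If the dominating ideal is withheld, $n^{2/3-o(1)}$ steps can be necessary even for $\ln|\boldsymbol\theta|=O(\ln n)$. The bounds concern data, not computing time.

**Keywords:** decision making, lazy learning, fully probabilistic design, sample complexity.

## 1 Introduction

A decision maker that learns in a closed loop has a single stream of data and bears the consequences of each experiment. The classical route estimates a model of the environment and then applies dynamic programming. Its data requirements, like those of model-free tabular methods, are at least proportional to the number $n$ of states [8, 15]. This number grows exponentially with the state dimension.

Lazy learning [2] avoids global models by returning to the stored records whenever a decision is needed. Fully probabilistic design (FPD, [11]) expresses the decision aim by an ideal probability density (pd) and measures deviations from it by the Kullback-Leibler divergence (KLD). Kárný, Macek and Guy [12] analysed their combination, the *lazy FPD*, with records weighted by the ratio of the ideal and closed-loop pds. Their guarantee is asymptotic and looks one step ahead. They left open how to approximate the unknown closed-loop pd and how to cope efficiently with the dynamics.

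Competing with a given class of rules without modelling the environment is also known as agnostic policy learning. Weighting whole trajectories costs exponentially many data in the horizon [13]. For transitions of low rank, the cost is exponential in the rank, unavoidably so if $n$ is unrestricted [20]. Polynomial bounds that are free of $n$ have required further resources:

- a special structure of the class of rules [9];
- features describing the transition pds [7];
- a block structure of the environment, a simulator, and resets to a pd that dominates the transitions [14].

Learning with resets alone is studied in [16].

The present paper keeps the domination assumption and uses none of these resources. The ideal plays the role of the dominating pd. A new lazy design then competes with every sufficiently ergodic rule of a finite class $\boldsymbol\theta$ after about $\sqrt{n\ln|\boldsymbol\theta|}+\ln|\boldsymbol\theta|$ steps, up to logarithms and a polynomial in the other parameters (Theorem 1). For large $n$, almost all states are never visited. The square root is optimal up to logarithms (Theorem 2), and it is unattainable if the ideal is not known (Theorem 3). No bound sublinear in $n$ and polynomial in the other parameters, including $\ln|\boldsymbol\theta|$, seems to have been available in this setting.

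Several ingredients have predecessors. Data were weighted towards stationarity by kernel criteria in [17, 18]. Optimistic selection controlled by a dimension argument follows [10], and state pds were spanned by those of a few strategies in [7]. Coincidence counts come from distribution testing [1, 6], where analogous square-root and two-thirds laws hold [3, 4]. Combination locks with hidden labels appear in [14, 20]. The new point is that coincidences along one adaptively controlled, possibly non-mixing, trajectory supply everything needed for both evaluation and exploration.

Section 2 specifies the task and Section 3 poses the questions. Section 4 gives the design and its analysis. Section 5 proves the lower bounds on an example, and Section 6 concludes.

Throughout, bold symbols denote finite sets and pds refer to the counting measure. For a signed measure $\nu$ and a transition pd $\mathsf P$, we write $\nu\mathsf P(y)=\sum_x\nu(x)\mathsf P(y|x)$. The unit mass at $x$ is $\mathbf 1_x$, the usual vector norms are $|\cdot|_1$ and $|\cdot|_2$, and $O(\cdot)$ hides only absolute constants.

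## 2 Lazy FPD on a Single Trajectory

The environment has $n\ge2$ states and finitely many actions. At time $t$, the decision maker sees $x_{t-1}$ and selects $a_t$. The next state $x_t$ is drawn from an unknown pd $\mathsf F(\cdot|x_{t-1},a_t)$. The record $d_t=(x_{t-1},a_t,x_t)$ is stored. The initial state is arbitrary and the process is never restarted.

The decision maker knows ideal pds $\mathsf I(x)$ and $\mathsf I(a|x)$, and decision rules $\mathsf S_\theta(a|x)$, $\theta\in\boldsymbol\theta$. The class need not contain a globally optimal rule. For a known $K\ge1$ and all arguments, it is assumed that
$$\mathsf F(y|x,a)\le K\,\mathsf I(y),\qquad \mathsf S_\theta(a|x)\le K\,\mathsf I(a|x),\qquad \mathsf I(y)\ge\frac1{Kn}.\tag{1}$$

The first inequality is the substantial one. It is a one-sided counterpart of the bounded logarithmic ratio assumed in [12], and it is called pushforward concentrability in [14]. It allows periodic, reducible and slowly mixing closed loops. The second inequality holds for uniform $\mathsf I(a|x)$ once $K$ is at least the number of actions. The third is obtained by averaging $\mathsf I(y)$ with the uniform pd and doubling $K$.

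The rule $\mathsf S_\theta$ gives the transition pd $\mathsf P_\theta(y|x)=\sum_a\mathsf S_\theta(a|x)\mathsf F(y|x,a)$. The rule $\mathsf I(a|x)$ gives $\mathsf P_{\mathsf I}$ in the same way. The ideal equips signed measures with the scalar product
$$\langle\nu,\nu'\rangle=\sum_x\frac{\nu(x)\nu'(x)}{\mathsf I(x)}$$
and its norm $\|\cdot\|$. The Cauchy-Schwarz inequality and (1) imply
$$|\nu|_1\le\|\nu\|,\qquad\|\mathsf F(\cdot|x,a)\|^2\le K,\qquad\|\nu\mathsf P_\theta\|\le\sqrt K\,|\nu|_1.\tag{2}$$

For a chosen $\tau\ge1$, the rule $\theta$ is called *$\tau$-ergodic* if some pd $\mathsf M_\theta$ satisfies
$$\Big|\sum_{t=0}^{r-1}\big(\mathsf P_\theta^t(\cdot|x)-\mathsf M_\theta\big)\Big|_1\le\tau\quad\text{for all }x\text{ and }r\ge1.\tag{3}$$
Then $\mathsf M_\theta$ is the unique stationary pd. A chain with mixing time $t_{\rm mix}$ meets (3) with $\tau=4t_{\rm mix}$, and periodic chains are admitted as well. The decision maker does not know which rules are $\tau$-ergodic.

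Let $\ell_\theta(x,a,y)\in[0,1]$ be a known loss and let $\kappa\in[0,1]$. Put $\bar\ell_\theta(x)=\sum_{a,y}\mathsf S_\theta(a|x)\mathsf F(y|x,a)\ell_\theta(x,a,y)$. The long-run criterion is
$$J(\theta)=\Phi_\theta(\mathsf M_\theta),\qquad\Phi_\theta(\nu)=\sum_x\nu(x)\bar\ell_\theta(x)+\kappa\|\nu-\mathsf I\|.\tag{4}$$
For $\kappa=0$ it is the usual average loss. It also covers two FPD aims.

* *Ideal behaviour.* Let the ideal leave the environment dynamics to its fate, being proportional to $\prod_t\mathsf F(x_t|x_{t-1},a_t)\mathsf I(a_t|x_{t-1})\mathsf I(x_t)$. Up to an additive constant, the KLD per step is the average of $\mathrm{KLD}(\mathsf S_\theta(\cdot|x)\,\|\,\mathsf I(\cdot|x))-\ln\mathsf I(y)$. After division by $\ln(K^2n)$, this is an admissible loss.
* *Ideal stationary pd.* For $\ell_\theta=0$ and $\kappa=1$, the criterion bounds the KLD of $\mathsf M_\theta$ to $\mathsf I$, because any pd $\nu$ obeys
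$$\mathrm{KLD}(\nu\,\|\,\mathsf I)\le\ln(1+\|\nu-\mathsf I\|^2)\le\|\nu-\mathsf I\|.\tag{5}$$

## 3 Questions Connected with the Amount of Data

The weights of [12] correct the pd of a record given its past. The states from which the records start remain distributed as in the earlier closed loops, whereas (4) depends on the states that a new rule would visit. The weights also contain the closed-loop pd, and estimating a general pd on $n$ points takes order $n$ data. Three questions arise.

i) Can weighted past records evaluate the long-run criterion and guide the exploration?

ii) Can the weights be found from far fewer data than the estimation of the closed-loop pd requires?

iii) How many data does any strategy need, and what does the knowledge of the ideal contribute?

Section 4 answers i) and ii). Section 5 answers iii).

## 4 Answers to the First Two Questions

Fix $\varepsilon,\delta\in(0,1)$ and set
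$$\gamma=\frac{\varepsilon}{200K\tau},\quad L=\Big\lceil\frac{K^3}{\gamma^2}\Big\rceil,\quad\eta=\frac{\gamma}{\sqrt K},\quad\zeta=\frac\gamma{\sqrt L},\quad\rho=3\sqrt K\tau,\quad R=\frac K\eta.\tag{6}$$
Time is split into $L$ consecutive blocks $\boldsymbol t_1,\dots,\boldsymbol t_L$ of length $N$. In block $k$, an index $\theta_k$ is selected and actions are drawn from
$$\mathsf S_k(a|x)=(1-\eta)\mathsf S_{\theta_k}(a|x)+\eta\,\mathsf I(a|x).$$
Let $p_t$ be the pd of $x_t$ conditioned on the data up to time $t-1$. The closed-loop pd of block $k$ and its realised criterion are
$$\mathsf C_k=\frac1N\sum_{t\in\boldsymbol t_k}p_t\le K\,\mathsf I,\qquad J_k=\frac1N\sum_{t\in\boldsymbol t_k}\ell_{\theta_k}(d_t)+\kappa\|\mathsf C_k-\mathsf I\|.$$
The pds $\mathsf C_k$ are never estimated. The design uses the weights
$$\mathsf W_t^\theta=\frac{\mathsf S_\theta(a_t|x_{t-1})}{\mathsf S_k(a_t|x_{t-1})}\le R,\qquad t\in\boldsymbol t_k,$$
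and the statistics
$$c_j^\theta=\frac1N\sum_{t\in\boldsymbol t_j}\mathsf W_t^\theta\ell_\theta(d_t),\qquad G_{ij}=\frac1{N^2}\sum\nolimits'\frac1{\mathsf I(x_t)}-1,\qquad G_{ij}^\theta=\frac1{N^2}\sum\nolimits'\frac{(\mathsf W_s^\theta-1)(\mathsf W_t^\theta-1)}{\mathsf I(x_t)}.$$
Here $\sum'$ runs over the *coincidences*, which are the pairs $s\in\boldsymbol t_i$, $t\in\boldsymbol t_j$ with $s\ne t$ and $x_s=x_t$.

**Design concept.** Before block $k\ge2$, the past blocks receive real weights $\alpha=(\alpha_1,\dots,\alpha_{k-1})$ with $\sum_j\alpha_j=1$. Negative weights are allowed. Write $\nu_\alpha=\sum_j\alpha_j\mathsf C_j$ and $|\alpha|_G=\max(0,\sum_{ij}\alpha_i\alpha_jG_{ij})^{1/2}$. Each rule gets the score
$$B_k(\theta)=\sup_\alpha\Big[\sum_j\alpha_jc_j^\theta+\kappa|\alpha|_G-\rho|\alpha|_{G^\theta}-(\rho+2)\zeta|\alpha|_1\Big].\tag{7}$$
The design takes any $\theta_1$ and then selects $\theta_k$ as the first minimiser of $B_k$ in a fixed order.

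The analysis has three parts. A weighting that is nearly stationary under a rule reveals the quality of that rule. Coincidences measure this stationarity. Finally, a good weighting exists for most of the selected rules.

**Proposition 1 (On Nearly Stationary Weightings)** *Let (1) hold, let $\theta$ be $\tau$-ergodic, and let $\nu$ be a signed measure of total mass one. Then*
$$|\Phi_\theta(\nu)-J(\theta)|\le\rho\,\|\nu\mathsf P_\theta-\nu\|.$$

*Proof.* The measure $b=\nu-\nu\mathsf P_\theta$ has total mass zero. Hence
$$\nu-\nu\mathsf P_\theta^r=\sum_xb(x)\sum_{t<r}\big(\mathsf P^t_\theta(\cdot|x)-\mathsf M_\theta\big).$$
Use (3), average over $r=1,\dots,r'$ and let $r'\to\infty$. This gives $|\nu-\mathsf M_\theta|_1\le\tau\|b\|$. As $\nu-\mathsf M_\theta=b+(\nu-\mathsf M_\theta)\mathsf P_\theta$, (2) yields $\|\nu-\mathsf M_\theta\|\le(1+\sqrt K\tau)\|b\|$. These bounds control the two terms of (4), and $\tau+1+\sqrt K\tau\le\rho$. □

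Two martingale inequalities are used next. Let $Z_0=0,Z_1,\dots,Z_N$ be a martingale with increments of norm at most $b$.

- If it takes values in a Hilbert space, then $\Pr(\max_t\|Z_t\|\ge\lambda)\le2\exp(-\lambda^2/(2Nb^2))$, by Pinelis [19].
- If it is real and its conditional variances sum to at most $v$, then $\Pr(|Z_N|\ge\lambda)\le2\exp(-\lambda^2/(2v+2b\lambda))$, by Freedman [5].

Put $\Lambda_0=\ln(nL/\delta)$ and $\Lambda=\ln(nL|\boldsymbol\theta|/\delta)$.

**Proposition 2 (On Coincidences)** *There is an absolute constant $c$ with the following property. Let (1) hold and let*
$$N\ge c\,\big(R^2K/\zeta^2\big)^2\big(\sqrt{n\Lambda_0\Lambda}+\Lambda\big).\tag{8}$$
*Then, with probability at least $1-\delta$, for all $i,j\le L$ and $\theta\in\boldsymbol\theta$,*
$$|J_j-\Phi_{\theta_j}(\mathsf C_j)|\le2\gamma,\qquad\|\mathsf C_j\mathsf P_{\theta_j}-\mathsf C_j\|\le3\gamma,\tag{9}$$
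$$\Big|c_j^\theta-\sum_x\mathsf C_j(x)\bar\ell_\theta(x)\Big|\le\zeta,\tag{10}$$
$$|G_{ij}-\langle\mathsf C_i-\mathsf I,\mathsf C_j-\mathsf I\rangle|\le\zeta^2,\qquad|G_{ij}^\theta-\langle\mathsf C_i\mathsf P_\theta-\mathsf C_i,\ \mathsf C_j\mathsf P_\theta-\mathsf C_j\rangle|\le\zeta^2.\tag{11}$$

*Proof.* Define $\omega>0$ by $\omega^2=\Lambda/N+n\Lambda_0\Lambda/N^2$. For large $c$, (8) gives $\omega\le1$ and makes any fixed multiple of $R^2K\omega$ smaller than $\zeta^2$. It therefore suffices to show that all random errors are $O(R^2K\omega)$.

The martingale inequalities will be applied a number of times that is polynomial in $nL|\boldsymbol\theta|$. Each is applied with its exponent equal to a large multiple of $\Lambda$, so they all hold together with probability at least $1-\delta/2$.

*Step 1: linear statistics.* Let $\mu_j=N^{-1}\sum_{t\in\boldsymbol t_j}\mathbf 1_{x_{t-1}}$. Apart from two boundary terms of mass $1/N$, the difference $\mu_j-\mathsf C_j$ is the average of the martingale increments $\mathbf 1_{x_t}-p_t$. Pinelis' inequality and (2) give
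$$\sum_x(\mu_j-\mathsf C_j)(x)\bar\ell_\theta(x)=O(\omega),\qquad\|(\mu_j-\mathsf C_j)\mathsf P_\theta\|=O(\sqrt K\omega).\tag{12}$$
The variable $\mathsf W_t^\theta\ell_\theta(d_t)\in[0,R]$ has conditional mean $\bar\ell_\theta(x_{t-1})$. The same inequality and (12) give (10).

For $t\in\boldsymbol t_j$, the conditional mean of $\ell_{\theta_j}(d_t)$ is within $\eta\le\gamma$ of $\bar\ell_{\theta_j}(x_{t-1})$. This gives the first part of (9). Moreover, $\mathsf C_j=(1-\eta)\mu_j\mathsf P_{\theta_j}+\eta\mu_j\mathsf P_{\mathsf I}$ is within $2\sqrt K\eta=2\gamma$ of $\mu_j\mathsf P_{\theta_j}$. Together with (12), this gives the second part.

*Step 2: visit counts.* Let $N_i(x)$ count the times $t\in\boldsymbol t_i$ with $x_t=x$. Since $p_t\le K\mathsf I$, successive conditioning gives $\mathbb E\,e^{N_i(x)}\le e^{2KN\mathsf I(x)}$. By Markov's inequality, with probability at least $1-\delta/2$, all counts satisfy $N_i(x)\le2KN\mathsf I(x)+2\Lambda_0$. By (1), they then satisfy
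$$N_i(x)/\mathsf I(x)\le D:=2KN+2Kn\Lambda_0.\tag{13}$$
Note that $D\Lambda=2KN^2\omega^2$. The bound $D$ does not depend on $|\boldsymbol\theta|$, which is why $\ln|\boldsymbol\theta|$ ends up under the square root.

*Step 3: quadratic statistics.* Take either $z_t=1$ or $z_t=\mathsf W_t^\theta-1$, so that $|z_t|\le R$. Put $\xi_t=z_t\mathbf 1_{x_t}$. Its conditional mean $\bar\xi_t$ is $p_t$ or $\mathsf P_\theta(\cdot|x_{t-1})-p_t$, respectively. The coincidence sums are sums of $\langle\xi_s,\xi_t\rangle$ over $s\ne t$.

Fix $i\le j$ and define
$$Y_t=\sum_{s\in\boldsymbol t_i,\,s<t}\xi_s,\qquad Z_t=\sum_{s\in\boldsymbol t_i,\,s<t}(\xi_s-\bar\xi_s).$$
Then
$$\sum_{s\in\boldsymbol t_i,\ t\in\boldsymbol t_j,\ s<t}\big(\langle\xi_s,\xi_t\rangle-\langle\bar\xi_s,\bar\xi_t\rangle\big)=\sum_{t\in\boldsymbol t_j}\langle Y_t,\xi_t-\bar\xi_t\rangle+\sum_{t\in\boldsymbol t_j}\langle Z_t,\bar\xi_t\rangle.\tag{14}$$

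In the first sum on the right, omit every term for which $\max_x|Y_t(x)|/\mathsf I(x)>RD$. This is decided before time $t$, so the sum remains a martingale. Under (13), nothing is omitted. The increments are at most $2R^2D$ in modulus. Each conditional variance is at most
$$R^2\sum_xp_t(x)\frac{Y_t(x)^2}{\mathsf I(x)^2}\le R^2K\cdot RD\cdot|Y_t|_1\le R^4KDN.$$
Freedman's inequality bounds this sum by $O\big(R^2(N\sqrt{KD\Lambda}+D\Lambda)\big)=O(R^2KN^2\omega)$.

For the second sum, let $q$ be one of the $n(|\boldsymbol\theta|+1)$ non-random pds $\mathsf P_{\theta'}(\cdot|x)$ and $\mathsf P_{\mathsf I}(\cdot|x)$. The numbers $\langle Z_t,q\rangle$ are partial sums of at most $N$ martingale increments, each bounded by $2RK$. Hence $\max_{t,q}|\langle Z_t,q\rangle|=O(RK\sqrt{N\Lambda})$. Every $\bar\xi_t$ is a linear combination of these pds, with coefficients whose moduli sum to at most 2. So the second sum is $O(RKN^2\omega)$, however $\bar\xi_t$ depends on the past.

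For $i=j$, the sum over $s\ne t$ is twice the sum over $s<t$, and the missing terms $\|\bar\xi_t\|^2$ add up to $O(KN)$. Thus, in all cases, the coincidence sum divided by $N^2$ is within $O(R^2K\omega)$ of the scalar product of the block averages of $\bar\xi_t$.

These averages are $\mathsf C_j$ in the first case and $\mu_j\mathsf P_\theta-\mathsf C_j$ in the second, and their norms are at most $2\sqrt K$. In the first case, use $\langle\mathsf C_i,\mathsf C_j\rangle-1=\langle\mathsf C_i-\mathsf I,\mathsf C_j-\mathsf I\rangle$. In the second, (12) allows $\mu_j$ to be replaced by $\mathsf C_j$ at a cost of $O(K\omega)$. This proves (11). □

The next proposition shows that few blocks can have a closed-loop pd far from all weightings of the earlier ones. It needs no bound on the rank of $\mathsf F$.

**Proposition 3 (On the Novelty of Closed Loops)** *Let (1) and (9) hold. Then there are weights $\alpha^k\in\mathbb R^{k-1}$, each summing to one, such that*
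$$\sum_{k=2}^L\big(\|\mathsf C_k-\nu_{\alpha^k}\|+\zeta|\alpha^k|_1\big)\le15L\gamma.$$

*Proof.* Work in the orthogonal sum of the space of signed measures and $\mathbb R^L$, whose unit vectors are $e_k$. Put $v_k=(\mathsf C_k,\gamma e_k)$. Let $\sum_j\alpha_j^kv_j$ be the projection of $v_k$ on the affine hull of $v_1,\dots,v_{k-1}$, and let $r_k$ be the residual. Then
$$\|r_k\|^2=\|\mathsf C_k-\nu_{\alpha^k}\|^2+\gamma^2(1+|\alpha^k|_2^2).$$
As $\zeta|\alpha^k|_1\le\gamma|\alpha^k|_2$, the $k$th term of the inspected sum is at most $\sqrt2\|r_k\|$.

The vectors $u_k=r_k/\|r_k\|$ are the Gram-Schmidt orthonormalisation of $v_2-v_1,\dots,v_L-v_1$. In particular, $\|r_k\|=\langle u_k,v_k-v_1\rangle$. Let $f_k$ be the first component of $u_k$ and put
$$q_k=\sum_{x,a}\mathsf I(x)\mathsf I(a|x)\,\langle f_k,\mathsf F(\cdot|x,a)\rangle^2.$$
Bessel's inequality, applied to each vector $(\mathsf F(\cdot|x,a),0)$, and (2) give $\sum_kq_k\le K$.

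For every $j$, Jensen's inequality and (1) give
$$\langle f_k,\mathsf C_j\mathsf P_{\theta_j}\rangle^2\le\sum_{x,a}\mathsf C_j(x)\mathsf S_{\theta_j}(a|x)\langle f_k,\mathsf F(\cdot|x,a)\rangle^2\le K^2q_k.$$
With (9), this yields $|\langle u_k,v_j\rangle|\le K\sqrt{q_k}+3\gamma+\gamma$. Taking $j=k$ and $j=1$ gives
$$\sum_{k=2}^L\|r_k\|\le2K\sqrt{KL}+8L\gamma\le10L\gamma,$$
where the last step uses (6). Finally, $10\sqrt2<15$. □

**Theorem 1 (Square-Root Law)** *Let (1) hold and let at least one rule be $\tau$-ergodic. Denote by $J^*$ the minimum of $J(\theta)$ over the $\tau$-ergodic rules. Let $N$ satisfy (8). Then, from any initial state and with probability at least $1-\delta$, the design (6), (7) achieves*
$$\frac1L\sum_{k=1}^LJ_k\le J^*+\varepsilon.$$
*For the smallest admissible $N$, the trajectory has length*
$$T=LN\le\mathrm{poly}(K,\tau,1/\varepsilon)\Big(\sqrt{n\,\ln\frac n\delta\,\ln\frac{n|\boldsymbol\theta|}\delta}+\ln\frac{n|\boldsymbol\theta|}\delta\Big).$$

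*Proof.* Work on the event of Proposition 2 and put
$$\Psi_\theta(\nu)=\Phi_\theta(\nu)-\rho\|\nu\mathsf P_\theta-\nu\|.$$
By (11), the numbers $|\alpha|_G$ and $|\alpha|_{G^\theta}$ are within $\zeta|\alpha|_1$ of $\|\nu_\alpha-\mathsf I\|$ and $\|\nu_\alpha\mathsf P_\theta-\nu_\alpha\|$, respectively. Together with (10), this places the bracket in (7) between
$$\Psi_\theta(\nu_\alpha)-2(\rho+2)\zeta|\alpha|_1\quad\text{and}\quad\Psi_\theta(\nu_\alpha).$$

Proposition 1 and the upper estimate give $B_k(\theta)\le J(\theta)$ for every $\tau$-ergodic $\theta$. Hence $B_k(\theta_k)\le J^*$. Since $2(\rho+2)\le10K\tau$, the lower estimate gives
$$\Psi_{\theta_k}(\nu_{\alpha^k})\le J^*+10K\tau\zeta|\alpha^k|_1.$$

By (2), $\Psi_\theta$ is Lipschitz with constant $2+\rho(1+\sqrt K)\le8K\tau$. By (9), $J_k\le\Psi_{\theta_k}(\mathsf C_k)+11K\tau\gamma$. Neither fact requires $\theta_k$ to be ergodic. Therefore, for $k\ge2$,
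$$J_k\le J^*+11K\tau\gamma+10K\tau\big(\|\mathsf C_k-\nu_{\alpha^k}\|+\zeta|\alpha^k|_1\big).$$
The first block contributes $J_1/L\le(1+\sqrt K)/L\le2\gamma$. Proposition 3 now gives
$$\frac1L\sum_kJ_k\le J^*+163K\tau\gamma\le J^*+\varepsilon.\tag{15}$$
The bound on $T$ follows from (6) and (8). □

**Corollary 1 (On the Learnt Rules and on Attainable Ideals)** *Under the assumptions of Theorem 1, the following claims hold with probability at least $1-\delta$.*

*a) If all rules are $\tau$-ergodic, then $L^{-1}\sum_kJ(\theta_k)\le\min_\theta J(\theta)+\varepsilon$.*

*b) If $\mathsf I$ is the stationary pd of a $\tau$-ergodic rule, and the design uses $\ell_\theta=0$ and $\kappa=1$, then $L^{-1}\sum_k\mathrm{KLD}(\mathsf C_k\,\|\,\mathsf I)\le\varepsilon$.*

*Proof.* In case a), Proposition 1 and (9) give $J(\theta_k)\le J_k+11K\tau\gamma$. The first inequality in (15) leaves room for this term. In case b), $J^*=0$ and (5) applies. □

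## 5 Illustrative Example and Answer to the Third Question

The example is a combination lock whose progress is masked. Take integers $H\ge20$ and $u,w\ge1$ with $uw\le2^{H/4}$. For any given $u$ and $w$, the choice $H=\max(20,\lceil4\log_2uw\rceil)$ is possible.

A state $(h,i,z,b)$ consists of a layer $h\in\{1,\dots,2H\}$, a context $i\in\{1,\dots,u\}$, a tag $z\in\{1,\dots,w\}$ and a bit $b$. Thus $n=4Huw$. The triple $(h,i,z)$ is the *address* of the state. Actions are binary.

The environment is determined by a *key* $\theta(h,i)\in\{0,1\}$ and a *mask* $\pi(h,i,z)\in\{0,1\}$, both defined for $h\le H$. Put $\pi=0$ for $h>H$. The *flag* of a state is $b\oplus\pi(h,i,z)$, where $\oplus$ is addition modulo 2.

At each step, the layer advances cyclically and $(i,z)$ is drawn afresh uniformly. The new bit is set so that the flag evolves as follows:

- it equals 1 on entering layer 1;
- it becomes 0 after an action different from $\theta(h,i)$ in a layer $h\le H$;
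- otherwise it is unchanged.

The process starts by entering layer 1. The loss is 1 for a step taken from a state with $h>H$ and $b=0$, and it is 0 otherwise. Take $\kappa=0$. A *cycle* of $2H$ steps *succeeds* if its first $H$ actions agree with the key. A successful cycle costs nothing, and any other cycle costs $H$.

The class contains one rule for each possible key. The rule plays that key in layers $h\le H$ and plays 0 elsewhere. So $\log_2|\boldsymbol\theta|=Hu$ and $J^*=0$. With uniform ideal pds, (1) holds for $K=4H$.

Under each rule, the chain enters layer 1 within $2H$ steps. From then on, its pd is periodic with period $2H$. Whole periods cancel in (3), which leaves at most $4H$ terms. Hence all rules are $8H$-ergodic.

**Theorem 2 (Optimality of the Square Root)** *In this example, let $T$ be a positive multiple of $2H$ with*
$$T\le\tfrac1{40}\sqrt{n\log_2|\boldsymbol\theta|}.$$
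*For every strategy, possibly randomised and history dependent, there are a key and a mask for which the expected average loss over $T$ steps is at least $1/4$.*

*Proof.* Draw the key and the mask uniformly and independently. The number of cycles is $E=T/(2H)\le u\sqrt w/40\le2^{H/4}$. Put $s=\lceil\min(u,E)/4\rceil$.

Call a visit to a layer $h\le H$ a *repeat* if its address has occurred before. The addresses do not depend on the actions, and the expected number of repeats is at most $HE^2/(2uw)$. The probability of more than $sH/4$ repeats is therefore at most
$$\frac{2E^2}{uws}\le8\max\Big(\frac{E^2}{u^2w},\frac E{uw}\Big)\le\frac15.$$

Let $\Omega$ consist of the random seed of the strategy, all addresses, and the bits shown at first visits to addresses in layers $h\le H$. Each such bit is masked by a fresh fair bit. Hence $\Omega$ is independent of the key.

A *guess* consists of a set $\boldsymbol g$ of $s$ cycles and of one bit for each repeat. Given $\Omega$ and a guess, simulate the strategy up to the last cycle of $\boldsymbol g$. Show it the guessed bits at repeats, and show success in exactly the cycles of $\boldsymbol g$. The simulated actions depend only on $\Omega$ and the guess.

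Suppose that the true run has at least $s$ successes. Its first $s$ successful cycles and its true bits at repeats form a guess that reproduces the run. For this guess, the simulated actions in the cycles of $\boldsymbol g$ agree with the key.

For a fixed guess and given $\Omega$, such an agreement has probability at most $2^{-v(\boldsymbol g)}$. Here $v(\boldsymbol g)$ is the number of distinct pairs $(h,i)$, $h\le H$, met in these cycles. Given the preceding pairs, each of the $sH$ pairs duplicates an earlier one with probability at most $(s-1)/u\le1/4$. Thus $\mathbb E\,2^{-v(\boldsymbol g)}\le(5/8)^{sH}$.

Summing over the guesses, the probability of at least $s$ successes together with at most $sH/4$ repeats is at most
$$E^s\,2^{sH/4}(5/8)^{sH}\le(5\sqrt2/8)^{sH}<0.1.$$
So, with probability at least $0.7$, at most $s-1<E/4$ cycles succeed, and the average loss is then at least $3/8$. As $0.7\cdot3/8>1/4$, some key and mask give the claim. □

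With $H=O(\ln n)$ and $\varepsilon=\delta=0.1$, Theorem 1 achieves an expected average loss of at most $0.2$ after $\sqrt{n\ln|\boldsymbol\theta|}\,(\ln n)^{O(1)}$ steps. The two theorems thus agree up to logarithms. Varying $u$ and $w$ moves $\ln|\boldsymbol\theta|$ from order $\ln n$ to order $n$.

To see what the ideal contributes, modify the example by adding *decoys*. Take $u=1$ and an integer $E$ with $1\le E\le w^{2/3}/(200H^2)$. Each layer $h\le H$ now has a set $\boldsymbol z_h$ of $2E$ decoy tags. On entering that layer, the tag is uniform on $\boldsymbol z_h$ with probability $\beta=1/(4H)$, and uniform on all tags otherwise. At a decoy, the bit is a fresh fair coin and the flag is 0 by definition. Elsewhere, the bit is set as before.

Let $\mathsf I(x)$ choose a uniform layer, a tag from the pd used in that layer, and a fair bit. Then (1) again holds with $K=4H$, and all rules are $8H$-ergodic. A cycle meets a decoy with probability at most $H(\beta+2E/w)\le1/2$, so $J^*\le1/4$. For $H=O(\ln n)$, a decision maker who is given $\mathsf I$ reaches any fixed accuracy in $n^{1/2+o(1)}$ steps.

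**Theorem 3 (On the Value of the Ideal)** *Consider the example with decoys and any strategy that is not told the decoy sets, and hence not told $\mathsf I(x)$. There is an environment in which its expected average loss over $T=2HE$ steps is at least $3/8\ge J^*+1/8$. For $H=O(\ln n)$, this horizon can be as large as $n^{2/3-o(1)}$.*

*Proof.* Draw the key, the mask and the decoy sets uniformly and independently. Let $A$ be the event that the first $H$ actions of some cycle agree with the key. Outside $A$, the average loss is $1/2$. It suffices to prove $\Pr(A)\le1/4$.

For $j=0,\dots,H$, define experiment $j$ as follows. Tags are generated as in the true environment. Layers $h\le j$ show their proper bits, layers $j<h\le H$ show fair coins, and layers $h>H$ show 0. Experiment $H$ agrees with the true run until $A$ occurs. In experiment 0, the observations are independent of the key, so $A$ has probability at most $E2^{-H}\le1/8$.

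To compare experiments $j$ and $j-1$, condition on the key, the seed, all tags of all $E$ cycles, and all randomness outside layer $j$. The run is then a function of the bits shown in layer $j$. The flag carried into this layer is determined by the earlier such bits.

In experiment $j-1$, these bits are independent and fair. In experiment $j$, the next bit is fair unless its tag $z$ has occurred before and is not a decoy. So let $z$ have occurred before. We bound the conditional probability $p$ that $z\notin\boldsymbol z_j$, given the bits shown so far.

Any candidate decoy set without $z$ has at least $E$ members that are never visited. Replace one of them by $z$. Each visit to $z$ multiplies the likelihood of the tags by at least $\beta w/(2E)$, and that of the shown bits by at least $1/2$. Other factors are unchanged. There are at least two such visits and $w/(16HE)\ge1$, so the likelihood grows by a factor of at least $(w/(16HE))^2$.

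Each set containing $z$ arises from at most $w$ such replacements. Consequently,
$$E\Big(\frac w{16HE}\Big)^2p\le w,\qquad\text{that is,}\qquad p\le\bar p:=\frac{256H^2E}w.$$

The conditional pd of each bit therefore has KLD at most $\bar p^2$ to the fair coin. By the chain rule and Pinsker's inequality, the probability of $A$ differs between the two experiments by at most $\bar p\sqrt E$. Summing over $j$ gives a total difference of at most
$$256H^3E^{3/2}/w\le256/200^{3/2}<1/8.$$
Hence $\Pr(A)\le1/4$. □

## 6 Concluding Remarks

Under (1), weighting past records is enough for long-run optimisation, and its use of data is optimal in $n$ and $\ln|\boldsymbol\theta|$ up to logarithms. The design differs from the weighted Bayes rule of [12], for which no such guarantee is claimed. One-step weights correct the actions, and signed block weights correct the states.

The closed-loop pd, whose approximation was left open in [12], need not be approximated at all. Only scalar products enter the design, and coincidences reveal them long before the pds themselves can be learnt. The ideal thereby acquires a second role, as it specifies the scalar product. Theorem 3 shows that this information is worth a power of $n$.

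Open problems: i) The polynomial in $K$, $\tau$ and $1/\varepsilon$ has a high degree and was not optimised. ii) The design enumerates $\boldsymbol\theta$, and a computationally efficient version for structured classes remains to be found. iii) Criterion (4) does not cover ideals for which the KLD contains the unknown entropy of $\mathsf F$. iv) The exact exponent of $n$ for an unknown dominating pd is not determined. v) Closed-loop stability in unbounded state spaces is not addressed.
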